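# Stability and Generalization of Optimistic Gradient Methods with Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Extragradient (EG) and optimistic gradient descent-ascent (OGDA) solve smooth convex-concave problems at the optimal rate $O(1/T)$. The known bounds on their sensitivity to a perturbation of the data, the gradients or the initial point either grow exponentially with $T$ or fail to vanish with the perturbation. We determine this sensitivity. Consider OGDA with one projection per step and step size $\eta$, on a domain of diameter $D$, for an objective whose Hessian has modulus of continuity $\omega$. Its worst-case amplification of a perturbation is $\exp(\Theta(\eta^2T\,\omega(D/\sqrt T)^2))$, up to a constant factor. Hence a constant step size is stable for all $T$ exactly when the Hessians in the class are Lipschitz. In that case OGDA reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ steps while matching the reproducibility and the $O(T/n)$ uniform stability of the proximal point method. With $n$ samples, it attains population duality gap $O(1/\sqrt n)$ in $O(\sqrt n)$ full-batch or minibatch steps. In contrast, projected EG and the two-projection form of OGDA amplify perturbations by $\exp(\Omega(\eta LT))$ on $L$-smooth *bilinear* games, for every step size $\eta\le1/L$. This shows that the exponential upper bound known for EG is tight.

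## 1 Introduction

Gradient descent on a smooth convex loss never increases the distance between two trajectories. This fact yields its generalization bounds (Hardt et al., 2016) and its reproducibility under numerical errors (Ahn et al., 2022). The situation is less clear for minimax learning problems, such as distributionally robust learning and policy evaluation. Gradient descent-ascent is stable with step sizes of order $1/\sqrt T$, where it converges at the slow rate $1/\sqrt T$ (Lei et al., 2021). The proximal point method is stable and fast, but it is implicit (Farnia and Ozdaglar, 2021). The stability of the standard fast explicit methods, EG and OGDA, has remained open. For EG run to accuracy $\varepsilon$ from two points at distance $\delta$, Zhang et al. (2023) place the worst-case deviation between $\delta$ and $\delta e^{O(1/\varepsilon)}$. They obtain better guarantees only by changing the algorithm.

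We resolve this question, and the two methods turn out to differ. For OGDA with a single projection, the amplification of perturbations is exponential in
$$\Gamma:=\eta^2\,T\,\omega(D/\sqrt T)^2, \tag{1}$$
with matching upper and lower bounds for every concave modulus $\omega$. If the Hessian is $\Lambda$-Lipschitz, then $\Gamma\le\eta^2\Lambda^2D^2$. A constant step size is then stable over an unlimited horizon, under arbitrary convex constraints. Projected EG has no such guarantee even when the Hessian is constant. At any step size, running it long enough to certify accuracy $\varepsilon$ can amplify a perturbation by $e^{\Omega(1/\varepsilon)}$. The same holds for Popov's method, although it coincides with OGDA when there are no constraints.

The exponential upper bounds in earlier work come from multiplying a worst-case expansion factor over all steps. We instead bound the expansion of each OGDA step in terms of the *square of the distance moved* in that step. The regret analysis of OGDA bounds the sum of these squares independently of $T$. Both facts follow from one inequality that compares two arbitrary runs.

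### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a sequence $(z_t)$ we set $\bar z_T=\frac1T\sum_{t=1}^Tz_t$.

## 2 Problem Setup

We study $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$. Write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$. Let $\Pi$ be the Euclidean projection onto $\mathcal Z$. Accuracy is measured by
$$\mathrm{Gap}_f(x,y)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y).$$

**Assumption 1 (Bounded domain).** The set $\mathcal Z$ is compact and convex, with diameter at most $D$.

**Assumption 2 (Smooth convex-concave objective).** The function $f$ is $C^2$ near $\mathcal Z$. On $\mathcal Z$ it is convex in $x$, concave in $y$, and satisfies $\|\nabla^2f\|\le L$.

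**Assumption 3 (Modulus of the Hessian).** For a concave nondecreasing $\omega:[0,\infty)\to[0,2L]$,
$$\|\nabla^2f(z)-\nabla^2f(z')\|\le\omega(\|z-z'\|)\qquad\text{for all }z,z'\in\mathcal Z.$$

The choice $\omega\equiv2L$ adds nothing to Assumption 2. A $\Lambda$-Lipschitz Hessian corresponds to $\omega(r)=\min\{\Lambda r,2L\}$.

We use three standard consequences of Assumptions 1–2. The operator $F$ is monotone and $L$-Lipschitz. There is a saddle point $z^\star$, and $\langle F(z),z-z^\star\rangle\ge0$ on $\mathcal Z$. Finally, any $z_1,\dots,z_T\in\mathcal Z$ satisfy
$$\mathrm{Gap}_f(\bar z_T)\le\max_{z\in\mathcal Z}\frac1T\sum_{t=1}^T\langle F(z_t),z_t-z\rangle. \tag{2}$$

In the statistical setting, $S=(s_1,\dots,s_n)$ is drawn i.i.d. from $\mathcal D$. The empirical and population objectives are $f_S=\frac1n\sum_if(\cdot\,;s_i)$ and $f_{\mathcal D}=\mathbb E_sf(\cdot\,;s)$, with operators $F_S$ and $F_{\mathcal D}$. Two samples are *neighbors* if they differ in one entry.

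**Assumption 4 (Lipschitz losses).** Every $f(\cdot\,;s)$ satisfies Assumptions 2–3 and has gradient norm at most $G$ on $\mathcal Z$.

## 3 Main Results

Starting from $z_0\in\mathcal Z$, OGDA performs the updates
$$z_{t+1}=\Pi\big(z_t-\eta(2g_t-g_{t-1})\big),\qquad g_{-1}:=g_0. \tag{3}$$
With $g_t=F(z_t)$, this is also known as the forward-reflected-backward method (Malitsky and Tam, 2020). We call any sequence generated by (3), with arbitrary vectors $g_0,\dots,g_T$, a *run*. A run is *exact* if $g_t=F(z_t)$. The last vector $g_T$ does not affect $z_0,\dots,z_T$ and serves only the analysis.

### 3.1 Key properties

For two runs $(z_t,g_t)$ and $(z'_t,g'_t)$, set
$$\Delta_t=z_t-z_t',\qquad \gamma_t=g_t-g_t',\qquad d_t=\Delta_t-\Delta_{t-1},\qquad q_t=\eta(\gamma_t-\gamma_{t-1}).$$
We measure their separation by
$$V_t=\tfrac12\|\Delta_t\|^2+\tfrac12\|\Delta_t-2q_t\|^2 .$$
Note that $V_0=\|\Delta_0\|^2$ and $\|\Delta_t\|^2\le2V_t$.

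**Lemma 1 (Two-run inequality).** *Any two runs satisfy*
$$V_{t+1}\le V_t-2\eta\langle\gamma_{t+1},\Delta_{t+1}\rangle+2\|q_{t+1}\|^2-\tfrac12\|d_{t+1}\|^2 .$$

When the second run is constant, this recovers the usual regret bound of optimistic methods. The same bound controls the *movement* $P=\sum_{t=1}^T\|z_t-z_{t-1}\|^2$.

**Lemma 2 (Regret and movement).** *Let Assumptions 1–2 hold, let $\eta\le1/(4L)$, and write $g_t=F(z_t)+\xi_t$. For every $z\in\mathcal Z$,*
$$2\eta\sum_{t=1}^T\langle g_t,z_t-z\rangle+\frac P8\le D^2+12\eta^2\sum_{t=0}^T\|\xi_t\|^2. \tag{4}$$
*In particular, an exact run has $P\le8D^2$.*

When both runs move, Lemma 1 bounds the expansiveness of a step. Let $m_t=\max\{\|z_t-z_{t-1}\|,\|z'_t-z'_{t-1}\|\}$.

**Proposition 3 (Expansiveness is bounded by movement).** *Let Assumptions 1–3 hold and let $\eta\le1/(4L)$. Two exact runs satisfy*
$$V_{t+1}\le\big(1+16\eta^2\omega(m_{t+1})^2\big)V_t .$$

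The square is essential here. The sum $\sum_tm_t$ can grow like $\sqrt T$, whereas $\sum_tm_t^2$ stays bounded.

### 3.2 Reproducibility

Our first theorem covers errors in the initial point and in the gradients. The errors may be chosen adaptively.

**Theorem 4 (Stability – General bound).** *Let Assumptions 1–3 hold and let $\eta\le1/(4L)$. Let $(z_t)$ be an exact run, and let $(z_t')$ be a run with $g_t'=F(z_t')+\xi_t$. Then, with $\Gamma$ as in (1),*
$$\max_{t\le T}\|z_t-z_t'\|\le Ce^{C\Gamma}\Big(\|z_0-z_0'\|+\eta\sum_{t=0}^{T-1}\|\xi_t\|\Big).$$

The term in parentheses is the bound that a non-expansive method would give. For a Lipschitz Hessian, the factor in front of it is bounded independently of $T$.

**Corollary 4.1 (Reproducibility under a Lipschitz Hessian).** *Let Assumptions 1–2 hold with a $\Lambda$-Lipschitz Hessian. For $0<\varepsilon\le LD^2$, take $\eta=1/(4L+\Lambda D)$ and $T=\lceil D^2/(\eta\varepsilon)\rceil$.*

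1. *Two exact runs started at distance $\delta$ have outputs of gap at most $\varepsilon$, and $\|\bar z_T-\bar z'_T\|^2\le C\delta^2$.*
2. *Two runs from the same point, with gradient errors of norm at most $\delta\le\varepsilon/(4D)$, have outputs of gap at most $\varepsilon$, and $\|\bar z_T-\bar z'_T\|^2\le CD^4\delta^2/\varepsilon^2$.*

The orders $\delta^2$ and $\delta^2/\varepsilon^2$ are those identified as optimal for smooth problems by Ahn et al. (2022) and Zhang et al. (2023). The complexity $1/\varepsilon$ is optimal already for quadratic objectives (Ouyang and Xu, 2021). The step size depends on neither $\varepsilon$ nor $\delta$.

### 3.3 Generalization

We now run OGDA on $S$ from a fixed $z_0$. The *full-batch* method uses $g_t=F_S(z_t)$. The *minibatch* method averages $F(z_t;s_i)$ over $b$ indices drawn uniformly with replacement at each step. Runs on neighboring samples use the same indices.

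**Theorem 5 (Uniform stability).** *Let Assumptions 1 and 4 hold, let $\eta\le1/(4L)$, and let $(z_t),(z_t')$ be the runs on two neighboring samples.*

1. *The full-batch method satisfies $\max_{t\le T}\|z_t-z'_t\|\le Ce^{C\Gamma}\eta GT/n$.*
2. *There are absolute constants $c_1>0$ and $C_1\ge1$ such that, if $\Gamma\le c_1$ and*
$$b\ge\max\{n/T,\ C_1\eta^2T(L+G/D)^2\}, \tag{5}$$
*then the minibatch method satisfies $\big\|\max_{t\le T}\|z_t-z'_t\|\big\|_{L^2}\le C\eta GT/n$.*

The first term in (5) asks for at least one pass over the data. The second has the order $\eta^2T$ that keeps the sampling noise below the optimization error. The next bound concerns the strong duality gap, in which the maximization is inside the expectation.

**Theorem 6 (Population gap).** *In the setting of Theorem 5, let $\Gamma\le c_1$. The full-batch method, and the minibatch method under (5), satisfy*
$$\mathbb E\,\mathrm{Gap}_{f_{\mathcal D}}(\bar z_T)\le C\Big(\frac{D^2}{\eta T}+\frac{GD}{\sqrt n}+\frac{\eta LGDT}{n}\Big).$$

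With a Lipschitz Hessian, a constant step size and $T\asymp\sqrt n$ give the minimax rate $O(1/\sqrt n)$ in any dimension. More generally, suppose $\omega(r)\le\Lambda r^\nu$ with $\nu\in[0,1]$. Then $\eta\asymp T^{-(1-\nu)/2}$ gives this rate after $T\asymp n^{1/(1+\nu)}$ steps. The smallest batch allowed by (5) uses $O(n)$ sample gradients in total.

**Remark 1 (Examples).** Bilinear and quadratic objectives have $\Gamma=0$. These include matrix games and linear policy evaluation. Group-robust logistic regression has losses $y_j\log(1+e^{-\langle a,x\rangle})$, where $j$ is the group of the example, $y$ lies in a simplex and $\|a\|\le1$. Here $L$ and $\Lambda$ are absolute constants.

## 4 On the Limits of Stability

Each instance in this section consists of a domain, an initial point and two losses $f,\tilde f$ that differ by a linear function. It satisfies Assumptions 1 and 4 with $G=LD$. We say that an output after $T$ full-batch steps *amplifies perturbations by $K$* if both of the following hold.

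- For every small enough $\delta>0$, some displacement of $z_0$ of length $\delta$ moves the output on $f$ by at least $K\delta$.
- For every large enough $n$, replacing one of $n$ copies of $f$ by $\tilde f$ moves the output by at least $K\eta GT/n$.

**Theorem 7 (The exponent $\Gamma$ is tight).** *Fix any $L,D$, any modulus $\omega$ as in Assumption 3, any $\eta\le1/(4L)$ and any $T$ such that $\Gamma\ge C$. There is an instance in $\mathbb R^2\times\mathbb R^2$ on which both outputs $z_T$ and $\bar z_T$ of OGDA amplify perturbations by $e^{c\Gamma}$.*

We have $\Gamma=\eta^2D^2(\omega(r)/r)^2$ with $r=D/\sqrt T$. Thus, at a fixed step size, the worst-case amplification is bounded in $T$ if and only if $\omega(r)=O(r)$.

We turn to the methods with two projections per step. They set $w_0=z_0$ and iterate
$$w_{t+1}=\Pi\big(z_t-\eta F(\tilde z_t)\big),\qquad z_{t+1}=\Pi\big(z_t-\eta F(w_{t+1})\big). \tag{6}$$
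EG takes $\tilde z_t=z_t$ (Korpelevich, 1976), and Popov's method takes $\tilde z_t=w_t$ (Popov, 1980). Without constraints, the points $w_t$ of Popov's method are exactly the iterates (3).

**Theorem 8 (Two projections are unstable on bilinear games).** *Fix either method in (6), any $L,D$, any $\eta\le1/L$ and any $T$ such that $\eta LT\ge C$. There is an instance with bilinear $f$ and polytopes $\mathcal X,\mathcal Y\subset\mathbb R^3$ on which both $z_T$ and $\bar w_T$ amplify perturbations by $e^{c\eta LT}$.*

An EG step is $(1+\eta L+\eta^2L^2)$-Lipschitz, so this exponent is tight for EG. The convergence guarantee of EG is of order $D^2/(\eta T)$ (Nemirovski, 2004). Certifying accuracy $\varepsilon$ therefore costs amplification $e^{\Omega(LD^2/\varepsilon)}$, however small the step size. On the same instance, OGDA with $\eta\le1/(4L)$ amplifies by at most an absolute constant.

**Remark 2 (Scope of the lower bounds).** In both theorems, the admissible size of the perturbation depends on $T$. The theorems rule out better stability bounds proportional to $\delta$ or $1/n$. They are not lower bounds on the population gap.

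## 5 Proof Sketches

Complete proofs appear in Appendices A–C.

### 5.1 Upper bounds

For exact runs, monotonicity removes the inner product in Lemma 1. It remains to bound the second difference $q_{t+1}$. Write $\gamma_t=J_t\Delta_t$, where $J_t$ is the average Jacobian of $F$ between the two iterates. Then
$$q_{t+1}=\eta J_{t+1}d_{t+1}+\eta(J_{t+1}-J_t)\Delta_t .$$
The first term is absorbed by $-\frac12\|d_{t+1}\|^2$. The second has norm at most $\eta\,\omega(m_{t+1})\|\Delta_t\|$, and it enters only through its square. Lemma 2 says that a typical step has length $O(D/\sqrt T)$, which gives the exponent $\Gamma$. For minibatches the same argument holds along each sample path, and we add an exponential moment bound on the movement.

### 5.2 Lower bounds

Both constructions use some coordinates as a clock that modulates an oscillator in the remaining coordinates.

For OGDA, the clock follows a spiral whose first $T$ points are $\Omega(D/\sqrt T)$ apart. We can therefore prescribe the oscillator's frequency separately at each step, with magnitude of order $\omega(D/\sqrt T)$. Switching it off at every other step cancels the optimistic correction. What remains is an expanding descent-ascent step.

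For (6), the clock follows a convex arc, and each $w_t$ lies slightly outside the arc traced by the $z_t$. We place edges of the polytope through selected points $w_t$. At those times the first projection erases one coordinate of the perturbation, while the second projection is inactive. This turns a rotation into a shear. Alternating shears with quarter turns produces exponential growth.

## 6 Prior Works

**Stability in minimax learning.** Uniform stability is due to Bousquet and Elisseeff (2002). Farnia and Ozdaglar (2021) proved an $O(\eta T/n)$ bound for the proximal point method. For smooth stochastic descent-ascent, the bound of Lei et al. (2021) carries a factor $\exp(O(\eta^2L^2T))$. The bound of Boob and Guzmán (2023) for stochastic EG contains a term that does not vanish with $n$ at a fixed step size.

Ozdaglar et al. (2022) and Bassily et al. (2023) discuss the difficulty of controlling the strong gap by stability. The latter obtain optimal rates through recursive regularization. One-pass methods also attain the rate $n^{-1/2}$ (Juditsky et al., 2011). Theorem 6 gives this rate for unmodified constant-step OGDA with reuse of the data.

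**Reproducibility.** Ahn et al. (2022) introduced the framework, and Zhang et al. (2023) extended it to minimax problems. The latter is the closest work to ours. It obtains the deviations of Corollary 4.1 by regularization or by inexact proximal steps. Those methods need no Lipschitz Hessian, but they solve auxiliary problems to a prescribed accuracy and lose a logarithmic factor in complexity. Theorem 8 shows that the exponential in their bound for EG is unavoidable.

**Expansiveness controlled by optimization.** For gradient descent on shallow networks, Richards and Kuzborskij (2021) control expansiveness through the training loss. Taheri and Thrampoulidis (2023) bound the expansion of each step by the current loss and sum these terms using a regret bound. We use that summation technique, with squared movement in place of the loss.

**Optimistic and extragradient methods.** Hsieh et al. (2019) compare the variants that agree in the absence of constraints. Lemma 2 is a form of known regret and path-length bounds (Syrgkanis et al., 2015; Anagnostides et al., 2022). Lemma 1 adapts the energy argument of Malitsky and Tam (2020) to a moving comparator.

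Golowich et al. (2020a,b) used Lipschitz Jacobians and step sizes $O(1/(\Lambda D))$ to prove last-iterate rates for unconstrained EG and OGDA. Their estimate for EG already shows that the expansion of an unprojected step is quadratic in the variation of the Jacobian. Their theorems concern a single unconstrained trajectory. Our results show that such an estimate survives projection for (3) and fails for (6).

**Instability of first-order methods.** Attia and Koren (2021) proved exponential instability of Nesterov's method by placing curvature at selected iterates. Theorem 7 uses this device, subject to a prescribed modulus. Vansover-Hager et al. (2026) proved exponential sensitivity for non-Euclidean mirror descent. In Theorem 8 the geometry is Euclidean and the Hessian is constant, so the instability comes from the constraints alone.

## 7 Conclusions

We determined the worst-case stability of projected OGDA and EG, up to constants in the exponent. With one projection per step and a Lipschitz Hessian, OGDA is both optimally fast and stable. The two-projection methods are exponentially unstable even on bilinear games. Both of our lower bounds use constraints, and we leave open the sharp dependence on $\omega$ for objectives that are convex-concave on the whole space. It would also be useful to know whether Theorem 8 holds on simplices.

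## Appendix A: Stability Analysis

### A.1 Proof of Lemma 1

The projection is firmly non-expansive, so
$$\|\Delta_{t+1}\|^2\le\langle\Delta_t-\eta\gamma_t-q_t,\Delta_{t+1}\rangle.$$
Substituting $\eta\gamma_t=\eta\gamma_{t+1}-q_{t+1}$ gives
$$2\langle d_{t+1},\Delta_{t+1}\rangle\le-2\eta\langle\gamma_{t+1},\Delta_{t+1}\rangle+2\langle q_{t+1},\Delta_{t+1}\rangle-2\langle q_t,\Delta_t\rangle-2\langle q_t,d_{t+1}\rangle .$$
The left side equals $\|\Delta_{t+1}\|^2-\|\Delta_t\|^2+\|d_{t+1}\|^2$. The last term on the right is at most $2\|q_t\|^2+\frac12\|d_{t+1}\|^2$. Since $V_t=\|\Delta_t\|^2-2\langle q_t,\Delta_t\rangle+2\|q_t\|^2$, rearranging proves the lemma. ∎

### A.2 Proof of Lemma 2

Apply Lemma 1 with the constant run $z_t'=z$, $g'_t=0$. Then $d_{t+1}=z_{t+1}-z_t$ and $\|q_{t+1}\|\le\eta(L\|d_{t+1}\|+\|\xi_t\|+\|\xi_{t+1}\|)$. Hence
$$2\|q_{t+1}\|^2\le\tfrac38\|d_{t+1}\|^2+6\eta^2(\|\xi_t\|^2+\|\xi_{t+1}\|^2).$$
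Summing over $t<T$ and using $V_0\le D^2$ and $V_T\ge0$ gives (4). Taking $z=z^\star$ in (4) yields
$$P\le8D^2-16\eta\sum_{t=1}^T\langle\xi_t,z_t-z^\star\rangle+96\eta^2\sum_{t=0}^T\|\xi_t\|^2, \tag{7}$$
which includes the last claim. ∎

### A.3 Proof of Proposition 3

We prove a version that allows two kinds of error. Let $P,P'$ be the movements of the two runs, and define
$$W_t=\exp\Big(-16\eta^2\sum_{j=1}^t\omega(m_j)^2\Big),\qquad M=\max_{0\le t\le T}W_tV_t .$$

**Proposition A.1 (General statement of Proposition 3).** *Let Assumptions 1–3 hold and let $\eta\le1/(4L)$. Suppose that, for $0\le t\le T$,*
$$\gamma_t=F(z_t)-F(z'_t)+\zeta_t+h_t,\qquad\langle\gamma_t-h_t,\Delta_t\rangle\ge0 .$$
*Set $e_t=\zeta_t+h_t$ and $H=\sum_{t=0}^T\|h_t\|$. Then*
$$V_{t+1}\le(1+16\eta^2\omega(m_{t+1})^2)V_t+2\eta\|h_{t+1}\|\|\Delta_{t+1}\|+8\eta^2(\|e_t\|^2+\|e_{t+1}\|^2), \tag{8}$$
$$M\le2\|\Delta_0\|^2+72\eta^2H^2+64\eta^2\sum_{t=0}^TW_t\|\zeta_t\|^2, \tag{9}$$
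$$\max_{t\le T}\|\Delta_t\|^2\le2M\exp\Big(16\Gamma\Big(1+\frac{P+P'}{D^2}\Big)\Big). \tag{10}$$

*Proof.* Let $J_t=\int_0^1\nabla F(\alpha z_t+(1-\alpha)z'_t)\,d\alpha$, so that $F(z_t)-F(z_t')=J_t\Delta_t$. The Jacobian $\nabla F$ is $\nabla^2f$ multiplied by a fixed orthogonal matrix. Points with the same $\alpha$ at times $t$ and $t+1$ are at distance at most $m_{t+1}$. Therefore $\|J_t\|\le L$ and $\|J_{t+1}-J_t\|\le\omega(m_{t+1})$.

From
$$q_{t+1}=\eta\big(J_{t+1}d_{t+1}+(J_{t+1}-J_t)\Delta_t+e_{t+1}-e_t\big)$$
and $8\eta^2L^2\le\frac12$, we obtain
$$2\|q_{t+1}\|^2\le\tfrac12\|d_{t+1}\|^2+16\eta^2\omega(m_{t+1})^2V_t+8\eta^2(\|e_t\|^2+\|e_{t+1}\|^2).$$
The hypothesis gives $-\langle\gamma_{t+1},\Delta_{t+1}\rangle\le\|h_{t+1}\|\|\Delta_{t+1}\|$. Lemma 1 now proves (8). Proposition 3 is the case $\zeta_t=h_t=0$.

Multiply (8) by $W_{t+1}$ and telescope. Using $W_{t+1}\le W_t\le1$ and $W_t\|\Delta_t\|\le\sqrt{2M}$, we find
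$$M\le\|\Delta_0\|^2+2\eta H\sqrt{2M}+32\eta^2H^2+32\eta^2\sum_{t=0}^TW_t\|\zeta_t\|^2 .$$
The inequality $2\eta H\sqrt{2M}\le M/2+4\eta^2H^2$ gives (9).

Finally, let $r=D/\sqrt T$. Concavity and monotonicity of $\omega$ give $\omega(m)\le\omega(r)\max\{1,m/r\}$. Hence
$$\eta^2\sum_{t=1}^T\omega(m_t)^2\le\eta^2\omega(r)^2\Big(T+\frac{P+P'}{r^2}\Big)=\Gamma\Big(1+\frac{P+P'}{D^2}\Big).$$
Together with $\|\Delta_t\|^2\le2M/W_T$, this proves (10). ∎

### A.4 Proofs of Theorem 4 and Corollary 4.1

Set $\xi_T=0$ and $E=\|z_0-z_0'\|+\eta\sum_{t<T}\|\xi_t\|$. If $E>D$, the theorem follows from the diameter bound. Otherwise, (7) gives $P\le8D^2$ and $P'\le120D^2$. Apply Proposition A.1 with $\zeta_t=0$ and $h_t=-\xi_t$. Then (9) gives $M\le72E^2$, and (10) proves the theorem.

In the corollary, $\Gamma\le1$, $\eta\varepsilon\le D^2/4$ and $D^2/\varepsilon\le\eta T\le2D^2/\varepsilon$. By (2) and (4), a run with gradient errors at most $\delta\le\varepsilon/(4D)$ satisfies
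$$\mathrm{Gap}_f(\bar z_T)\le\frac{D^2}{2\eta T}+D\delta+6\eta\delta^2\le\varepsilon .$$
This covers exact runs as well. The first deviation bound is Theorem 4. For the second, each run stays within $C\eta T\delta$ of the exact run from the same point. ∎

## Appendix B: Generalization Analysis

### B.1 Proof of Theorem 5

Part 1 follows from Theorem 4, because $\|F_S-F_{S'}\|\le2G/n$. For part 2, let $F_t$ and $F'_t$ be the minibatch operators of step $t$ on $S$ and $S'$, for $0\le t\le T$. Let $\mathbb E_t$ denote expectation given the batches $0,\dots,t-1$. These batches determine $z_t$, $z_t'$ and $W_t$.

**Lemma B.1 (Movement of a minibatch run).** *If $b\ge\eta^2TG^2/D^2$, then $\mathbb E\exp(P/(2320D^2))\le5$.*

*Proof.* Let $\xi_t=F_t(z_t)-F_S(z_t)$, and let $z^\star$ be a saddle point of $f_S$. By (7), $P/D^2\le8+16A+2304B$, where
$$A=-\frac\eta{D^2}\sum_{t=1}^T\langle\xi_t,z_t-z^\star\rangle,\qquad B=\frac{\eta^2}{24D^2}\sum_{t=0}^T\|\xi_t\|^2 .$$
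Conditionally, $\langle\xi_t,z_t-z^\star\rangle$ is an average of $b$ independent centered variables, each in an interval of length $2GD$. Hoeffding's lemma gives $\mathbb Ee^A\le\exp(\eta^2TG^2/(2bD^2))\le e^{1/2}$.

The vector $\xi_t$ is conditionally an average of $b$ independent centered vectors of norm at most $2G$. By the Hilbert-space Hoeffding inequality (Pinelis, 1994), its norm exceeds $u$ with conditional probability at most $2\exp(-bu^2/(8G^2))$. Integrating gives $\mathbb E_t\exp(b\|\xi_t\|^2/(24G^2))\le2$. Jensen's inequality then gives $\mathbb E_t\exp(\eta^2\|\xi_t\|^2/(24D^2))\le2^{1/T}$, so $\mathbb Ee^B\le4$. Hölder's inequality with weights $16/2320$ and $2304/2320$ finishes the proof. ∎

Apply Proposition A.1 with $F=F_S$ and
$$\zeta_t=F_t(z_t)-F_t(z'_t)-\big(F_S(z_t)-F_S(z'_t)\big),\qquad h_t=F_t(z'_t)-F'_t(z'_t).$$
Its hypothesis holds because each $F_t$ is monotone.

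Let $N$ count the draws of the index at which $S$ and $S'$ differ. Then $H\le2GN/b$. The variable $N$ is binomial with mean $\bar N=(T+1)b/n\ge1$, so
$$\mathbb EN^4\le\bar N^4+6\bar N^3+7\bar N^2+\bar N\le15\bar N^4.$$
Hence $\|H\|_{L^4}\le8GT/n$.

Conditionally, $\zeta_t$ is an average of $b$ independent centered vectors of norm at most $2L\|\Delta_t\|$. Expanding the fourth power gives $\mathbb E_t\|\zeta_t\|^4\le48L^4\|\Delta_t\|^4/b^2$. Since $W_t\|\Delta_t\|^2\le2M$, it follows that
$$\big\|W_t\|\zeta_t\|^2\big\|_{L^2}\le14L^2\|M\|_{L^2}/b.$$
The variable $M$ is bounded. Taking $L^2$ norms in (9), we get
$$\|M\|_{L^2}\le72\Big(\frac{8\eta GT}n\Big)^2+\frac{1792\,\eta^2L^2T}{b}\|M\|_{L^2}.$$
For $C_1\ge3584$, this gives $\|M\|_{L^2}\le C(\eta GT/n)^2$.

Choose $c_1=1/(64\cdot2320)$. By Cauchy–Schwarz and Lemma B.1, applied to each run with its own sample, the exponential in (10) has $L^2$ norm at most $C$. A second application of Cauchy–Schwarz gives $\mathbb E\max_t\|\Delta_t\|^2\le C(\eta GT/n)^2$. ∎

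### B.2 Proof of Theorem 6

The next lemma is a version of a result of Lei (2023), which uses a decomposition of Bousquet et al. (2020). We include its proof.

**Lemma B.2 (Generalization of gradients).** *Let Assumption 4 hold. Suppose a randomized algorithm $\mathcal A$ satisfies $\mathbb E\|\mathcal A(S)-\mathcal A(S')\|^2\le\beta^2$ for all neighbors $S,S'$, with shared randomness. Then*
$$\mathbb E\|F_S(\mathcal A(S))-F_{\mathcal D}(\mathcal A(S))\|\le2G/\sqrt n+4L\beta .$$

*Proof.* The map $\varphi(z;s)=F(z;s)-F_{\mathcal D}(z)$ is bounded by $2G$ and is $2L$-Lipschitz in $z$. Let $S^i$ be $S$ with $s_i$ replaced by an independent copy $\tilde s_i$. Put $\psi_i=\mathbb E_{\tilde s_i}\varphi(\mathcal A(S^i);s_i)$, so that $\mathbb E_{s_i}\psi_i=0$.

By stability and Jensen's inequality, $\psi_i-\varphi(\mathcal A(S);s_i)$ has $L^2$ norm at most $2L\beta$. The same holds for $\psi_i-\mathbb E_{s_j}\psi_i$ when $j\ne i$. The centering implies that, for $i\ne j$,
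$$\mathbb E\langle\psi_i,\psi_j\rangle=\mathbb E\langle\psi_i-\mathbb E_{s_j}\psi_i,\ \psi_j-\mathbb E_{s_i}\psi_j\rangle\le4L^2\beta^2 .$$
Thus $\mathbb E\|\frac1n\sum_i\psi_i\|^2\le4G^2/n+4L^2\beta^2$, and the triangle inequality gives the claim. ∎

To prove the theorem, apply (2) to $f_{\mathcal D}$ and write
$$F_{\mathcal D}(z_t)=g_t-\xi_t+(F_{\mathcal D}-F_S)(z_t),$$
where $\xi_t=g_t-F_S(z_t)$ vanishes for the full-batch method. We bound the expected contributions of the three terms.

- By (4), (5) and $\mathbb E\|\xi_t\|^2\le G^2/b$, the first contributes at most $CD^2/(\eta T)$.
- The sum $\sum_t\langle\xi_t,z_t-z_0\rangle$ has mean zero. The second therefore contributes at most $\frac DT\mathbb E\|\sum_{t=1}^T\xi_t\|\le GD/\sqrt{Tb}\le GD/\sqrt n$.
- By Lemma B.2 and Theorem 5, the third contributes at most $D(2G/\sqrt n+C\eta LGT/n)$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 7

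Since $\Gamma\le4\eta^2L^2T\le T/4$, we may assume $T\ge400$ and $\eta L\sqrt T\ge2$. Put
$$\phi=1/\sqrt T,\qquad\kappa=\sin\phi\cos\phi,\qquad r=D/\sqrt T.$$
We use the complex coordinates $p=x_1+iy_1$ and $u=x_2+iy_2$. For small $\mu,\tau>0$ and a smooth real function $k$, all chosen below, let
$$f=\frac\kappa\eta x_1y_1+k(p)\,x_2y_2+\frac\mu2(\|x\|^2-\|y\|^2),\qquad\tilde f=f-\frac G2x_2,$$
on $\mathcal X=\mathcal Y=[-D/4,D/4]\times[-\tau,\tau]$. The initial point has $p_0=D/8$ and $u=0$. The resulting reference run stays in the plane $u=0$ and does not depend on $k$.

**Step 1: the clock.** For $\mu=0$, the unprojected recursion is $p_{t+1}=p_t+i\kappa(2p_t-p_{t-1})$ with $p_{-1}=p_0$. Its solution is
$$\frac{p_t}{p_0}=(1+\rho)\lambda_1^t-\rho\lambda_2^t,\qquad\lambda_1=e^{i\phi}\cos\phi,\quad\lambda_2=\sin^2\phi+i\kappa,\quad\rho=\frac{\sin^2\phi}{\cos2\phi}.$$
Here $|\lambda_1|,|\lambda_2|\le1$ and $2\rho\le\phi/8$. In particular, the run stays in the interior of $\mathcal Z$.

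We claim that $|\lambda_1^j-1|\ge\phi/2$ for all $j\ge1$. If $j\phi\le\pi/2$, this distance is at least $\sin(j\phi)\ge\phi/2$. Otherwise,
$$|\lambda_1^j|\le e^{-j\phi^2/2}\le e^{-\pi\phi/4}\le1-\phi/2.$$
Moreover, $|\lambda_1|^T\ge1-T\phi^2/2=1/2$. Therefore
$$|p_t-p_j|\ge p_0(\phi/4-2\rho)\ge r/64\qquad(0\le j<t\le T). \tag{11}$$

**Step 2: the objective.** Fix a smooth $\chi:\mathbb C\to[0,1]$ with $\chi(0)=1$, supported in the open disc of radius $1/128$. With the points $p_t$ of Step 1, define
$$k(p)=c_0\,\omega(r)\sum_{t=0}^T\sin(\pi t/2)\,\chi\big((p-p_t)/r\big).$$
The supports are disjoint by (11). On the plane $u=0$, the second and third derivatives of $k(p)x_2y_2$ have norms at most $c_0\omega(r)$ and $Cc_0\omega(r)/r$. Fix a small absolute constant $c_0$. For small $\tau$, continuity bounds these norms by $\omega(r)/8$ and $\omega(r)/r$ throughout $\mathcal Z$. By concavity of $\omega$,
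$$\|\nabla^2f(z)-\nabla^2f(z')\|\le\omega(r)\min\{1,\|z-z'\|/r\}\le\omega(\|z-z'\|).$$

Since $\kappa/\eta\le L/2$ and $\omega(r)/8\le L/4$, we have $\|\nabla^2f\|\le L$ whenever $\mu\le L/4$. On the plane $u=0$ we have $\nabla^2_{xx}f=\mu I$ and $\nabla^2_{yy}f=-\mu I$. So for each $\mu>0$, the function $f$ is convex-concave on $\mathcal Z$ once $\tau$ is small enough.

For $\tau\le D/4$, every point of $\mathcal Z$ has norm at most $D/2$. As $\nabla f(0)=0$, both losses have gradient norm at most $G=LD$. Thus Assumptions 1 and 4 hold.

**Step 3: growth.** Perturb the initial $u$-coordinate to a real value $u_0\ge0$, and add a constant $\sigma\ge0$ to each $u$-update. The two perturbations of Section 4 are $(u_0,\sigma)=(\delta,0)$ and $(u_0,\sigma)=(0,\eta G/(2n))$.

For small $\mu$ the reference run is interior, so the iterates are smooth functions of $(u_0,\sigma)$ near zero. Their first-order terms do not depend on $\tau$ and are continuous in $\mu$. At $\mu=0$, the $u$-components of these terms solve
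$$u_{t+1}=u_t+i(2a_tu_t-a_{t-1}u_{t-1})+\sigma,$$
where $a=c_0\eta\,\omega(r)\le1$, $a_t=a\sin(\pi t/2)$ for $t\ge0$, and $a_{-1}=a_0=0$.

Put $v_j=u_{4j+1}$. Then $v_0=u_0+\sigma$, and direct substitution gives
$$u_{4j+2}=(1+2ia)v_j+\sigma,\qquad u_{4j+3}=(1+ia)v_j+2\sigma,$$
$$u_{4j+4}=(1+2a^2-ia)v_j+(3-4ia)\sigma,\qquad v_{j+1}=(1+a^2)v_j+(4-2ia)\sigma .$$
By induction, $-\frac a2\operatorname{Re}v_j\le\operatorname{Im}v_j\le0$. It follows that $\operatorname{Re}u_t\ge\operatorname{Re}v_j\ge0$ for $4j+1\le t\le4j+4$. By the AM–GM inequality,
$$\operatorname{Re}v_j\ge(1+a^2)^ju_0+4\sigma\sum_{l=0}^{j-1}(1+a^2)^l\ge(1+a^2)^{(j-1)/2}(u_0+4\sigma j).$$
For $t\ge T/2$, the corresponding index satisfies $j-1\ge T/16$. Also $1+a^2\ge e^{a^2/2}$ and $a^2T=c_0^2\Gamma$. Hence
$$\min\{\operatorname{Re}u_T,\operatorname{Re}\bar u_T\}\ge\tfrac18e^{c_0^2\Gamma/64}(u_0+\sigma T).$$

Choose $\mu>0$ so small that the first-order terms retain half of this bound. Then choose $\tau$ as in Step 2. For small enough perturbations, the true deviations retain a quarter of the bound. The numerical factors are absorbed into the exponential because $\Gamma\ge C$. ∎

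### C.2 Proof of Theorem 8

Let $a=a_0\eta L$, where $a_0\le1/10$ is a small absolute constant. For $\kappa\in(0,a]$ chosen below, let
$$f=\frac\kappa\eta(x_1y_1+x_2y_2)+\frac a\eta x_3y_3,\qquad\tilde f=f-\frac G2x_3 .$$
In this proof we write $p=x_1+ix_2$. The initial point has $p=p_0=D/8$, $y_1+iy_2=-ip_0$ and $x_3=y_3=0$. The subspace $\{y_1+iy_2=-ip,\ x_3=y_3=0\}$ is invariant under $F$. On it, $-\eta F$ multiplies $p$ by $i\kappa$.

**Step 1: the clock.** Run (6) without projections. Let $p_t$ and $\hat p_t$ be the $p$-coordinates of $z_t$ and $w_t$. For either method and fixed $T$, induction gives the following expansions as $\kappa\to0$:
$$\frac{p_t}{p_0}=1+it\kappa-\frac{t(t+1)}2\kappa^2+O(\kappa^3),\qquad\frac{\hat p_t}{p_0}=\frac{p_t}{p_0}+\kappa^2+O(\kappa^3)\quad(t\ge1).$$
Introduce the affine coordinates $X(p)=\operatorname{Im}(p/p_0)/\kappa$ and $Y(p)=(1-\operatorname{Re}(p/p_0))/\kappa^2$. For $1\le t\le T$, define the affine function
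$$\ell_t(p)=Y(p)-Y(\hat p_t)-(t+\tfrac12)\big(X(p)-X(\hat p_t)\big).$$
As $\kappa\to0$, we have $\ell_t(\hat p_j)\to(j-t)^2/2$ for $j\ge1$, and $\ell_t(p_j)\to1+(j-t)^2/2$ for $j\ge0$.

Fix $\kappa$ so small that all these points have modulus below $D/5$, and each $\ell_t$ is positive at all of them except $\hat p_t$, where it vanishes.

**Step 2: the constraints.** Divide the times $1,2,\dots$ into periods of length $N=\lceil3/a\rceil+\lceil\pi/(2a)\rceil\le5/a$. Let $\mathcal I\subset\{1,\dots,T\}$ consist of the first $\lceil3/a\rceil$ times of each period. For $\theta>0$, set
$$\mathcal Y=[-D/5,D/5]^3,\qquad\mathcal X=\{x\in\mathcal Y:\ |x_3|\le\theta\,\ell_t(p)\text{ for all }t\in\mathcal I\}.$$
Every point of $\mathcal Z$ has norm at most $D/2$. Thus Assumptions 1 and 4 hold with $\omega=0$ and $G=LD$.

The run of Step 1 is feasible, so it is also the projected run. All its points are interior, except for $w_t$ with $t\in\mathcal I$. Near the $x$-part of such a point, $\mathcal X$ agrees with a translate of the cone
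$$K_{t,\theta}=\{(p,x_3):|x_3|\le\theta\langle\nabla\ell_t,p\rangle\}.$$
For small enough perturbations, the deviation from this run therefore obeys (6) with modified projections. The projection that produces $w_t$ for $t\in\mathcal I$ is onto $K_{t,\theta}\times\mathbb R^3$, and all others are the identity. This deviation is positively homogeneous in the perturbation.

As $\theta\downarrow0$, the cones decrease to $\{x_3=0,\ \langle\nabla\ell_t,p\rangle\ge0\}$. Projections onto decreasing closed convex sets converge pointwise to the projection onto their nonempty intersection. Since projections are 1-Lipschitz, the whole $T$-step deviation converges too. It thus suffices to prove the bounds for the limiting recursion with a factor of two to spare, and then fix a small $\theta>0$.

**Step 3: the limiting recursion.** In the limit, a perturbation in the coordinates $(x_3,y_3)$ stays in those coordinates. Let $v_t,\hat v_t\in\mathbb R^2$ be the deviations of $z_t,w_t$ there. Let $R(\alpha,\beta)=(-\beta,\alpha)$. Put $\Sigma=\operatorname{diag}(0,1)$, and let $\Sigma_t=\Sigma$ for $t\in\mathcal I$ and $\Sigma_t=I$ otherwise. A unit displacement of $y_3$ gives $v_0=\hat v_0=(0,1)$ and
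$$\hat v_{t+1}=\Sigma_{t+1}(v_t+aR\tilde v_t),\qquad v_{t+1}=v_t+aR\hat v_{t+1}, \tag{12}$$
where $\tilde v_t=v_t$ for EG and $\tilde v_t=\hat v_t$ for Popov's method.

We have $\|\tilde v_t\|\le2\|v_t\|$ by induction. Indeed, this bound at time $t$ implies $\|\hat v_{t+1}\|\le1.2\|v_t\|$ and $\|v_{t+1}\|\ge0.88\|v_t\|$. Consequently,
$$(1-2a)\|v_t\|\le\|v_{t+1}\|\le(1+2a)\|v_t\|,\qquad\|v_{t+1}-e^{aR\Sigma_{t+1}}v_t\|\le Ca^2\|v_t\|.$$

A period has at most $5/a$ steps. Within it, the norm of $v_t$ changes by at most an absolute factor, and products of the matrices $e^{aR\Sigma_t}$ are bounded by an absolute constant. We sum the one-step errors and account for the rounding in $N$. For $t$ a multiple of $N$, this gives
$$\|v_{t+N}-e^{\pi R/2}e^{3R\Sigma}v_t\|\le Ca\|v_t\|,\qquad e^{\pi R/2}e^{3R\Sigma}(\alpha,\beta)=(-\beta,\ \alpha-3\beta).$$

Suppose $v_t=(\alpha,\beta)$ with $|\alpha|\le|\beta|$. If $a_0$ is small enough, then $v_{t+N}=(\alpha',\beta')$ satisfies $|\alpha'|\le\frac32|\beta|\le|\beta'|$. The condition holds at $t=0$, so it holds after every period. Hence
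$$\|v_T\|\ge c\,(3/2)^{aT/5}.$$
Summing the second equation of (12) gives $aR\sum_{t=1}^T\hat v_t=v_T-v_0$. The average of the $\hat v_t$ therefore has norm at least $(\|v_T\|-1)/(aT)$. For $aT\ge C$, both quantities exceed $2e^{caT}$. This proves the claim for the initial point.

**Step 4: the data.** Replacing one copy of $f$ by $\tilde f$ adds $(\sigma,0)$, with $\sigma=\eta G/(2n)$, to both updates before projection. The initial deviation is now zero. Since $aR(0,\sigma/a)=-(\sigma,0)$ and every $\Sigma_t$ fixes $v_0=(0,1)$, the limiting deviations are
$$\frac\sigma a(v_0-v_t)\qquad\text{and}\qquad\frac\sigma a(v_0-\hat v_t),$$
with $v_t,\hat v_t$ as in (12). Finally,
$$\frac\sigma a=\frac{\eta GT}{n}\cdot\frac1{2aT}.$$
For $aT\ge C$, the exponential growth in Step 3 absorbs the factors polynomial in $aT$. Both limiting deviations of the outputs are then at least $2e^{caT}\eta GT/n$. As $aT=a_0\eta LT$, the theorem follows. ∎
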